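\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\EE}{\mathbb E}
\newcommand{\KKT}{\mathrm{KKT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tree-Restarted PDHG: Global Linear Convergence for Optimal Transport in $\tO((m+n)^2\log\frac1\epsilon)$ Flops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized restarted primal-dual hybrid gradient method (PDHG) for $m\times n$ optimal transport whose linear rate is global and independent of the data. For arbitrary real costs and marginals, it returns an exactly feasible primal-dual pair with duality gap $\epsilon\max_{ij}C_{ij}$ after $\tO((m+n)\log\frac1\epsilon)$ iterations of $\tO(m+n)$ flops each. Here $\tO$ hides only powers of $\log(m+n)$. The total is nearly linear in the input size when $m$ and $n$ are comparable. Lu and Yang obtained $\tO(mn(m+n)^{1.5}\log\frac1\epsilon)$ flops for restarted PDHG, after an initial phase whose bound is linear in the range-to-precision ratio $H/\Delta$ of the data. Our method changes coordinates along a maximum spanning tree at each restart and needs no factorization, Laplacian solver or expander decomposition. For the unmodified algorithm of Lu and Yang, we reduce the global bound on the restart length from $O((m+n)^3H/\Delta)$ to $O((m+n)^{1.5}H/\Delta)$, and we show that this algorithm can need $\Omega((m+n)^{1.5}H/\Delta)$ iterations.
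\end{abstract}

\section{Introduction}

Optimal transport (OT) asks for the cheapest way to move one distribution of mass onto another, and it is a basic tool in operations research, economics, imaging and machine learning. Given a cost matrix $C\in\mathbb R_+^{m\times n}$ and probability vectors $f\in\mathbb R^m$ and $g\in\mathbb R^n$, the discrete problem is
\begin{equation}\label{eq:ot}
\min_{X\ge0}\ \ip CX\quad\text{s.t.}\quad X\one_n=f,\quad X^\top\one_m=g .
\end{equation}
We write $N=m+n$.

First-order methods are attractive for \eqref{eq:ot} because their steps are cheap and parallel, but most of their guarantees are polynomial in $1/\epsilon$. Lu and Yang~\cite{pdot} based their solver PDOT on restarted PDHG, which converges linearly. Their analysis has two phases. Once the iterates have identified the active set of their limit, $\tO(N^{1.5}\log\frac1\epsilon)$ iterations of $O(mn)$ flops suffice. Before that point, each restart is bounded by $O(N^3H/\Delta)$ iterations, provided all data are integer multiples of $\Delta$ and at most $H$. This bound is exponential in the bit length of the data, and it does not cover general real data. We therefore ask:
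\begin{center}
\textit{Can a restarted primal-dual method converge linearly from its first iteration,\\ at a rate independent of the data, and in nearly linear time?}
\end{center}
We show that the first two properties can be had for every shape of the cost matrix, and all three when $m$ and $n$ are comparable. Table~\ref{tab} lists the bounds. Our contributions are as follows.
\begin{itemize}
\item We introduce tree-restarted PDHG (Section~\ref{sec:alg}). Its inner loop is a sampled entropic PDHG iteration, which we implement in $\tO(N)$ flops per step.
\item We prove that it converges globally in $\tO(N\log\frac1\epsilon)$ iterations and parallel depth, and $\tO(N^2\log\frac1\epsilon)$ flops, on all real instances (Section~\ref{sec:real}). For $m=n$, this global flop bound is smaller than the \emph{local} bound of \cite{pdot} by a factor $n^{1.5}$, up to logarithms.
\item For the unmodified algorithm of \cite{pdot}, we improve the global bound on the restart length by a factor $N^{1.5}$. We also prove a lower bound of the same order on its iteration count (Section~\ref{sec:rational}). Thus the dependence on $H/\Delta$ cannot be removed without changing the algorithm.
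\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Method & Iterations & Flops per iteration & Scope\\ \hline
Area convexity \cite{jst} & $1/\epsilon$ & $mn$ & real data\\
Variable fixing \cite{cole} & $(mn)^{1.5}N^2\log^3\frac1\epsilon$ & $mn$ & real data\\
Restarted PDHG \cite{hinder} & $N^3\frac H\Delta\log\frac1\epsilon$ & $mn$ & rational data\\
Restarted PDHG \cite{pdot} & $N^{1.5}\log\frac1\epsilon$ & $mn$ & after identification\\
Restarted PDHG \cite{pdot} & $N^3\frac H\Delta+N^{1.5}\log\frac1\epsilon$ & $mn$ & rational data\\ \hline
Restarted PDHG, Theorem~\ref{thm:plain} & $N^{1.5}\frac H\Delta\log\frac1\epsilon$ & $mn$ & rational data\\
Tree-restarted PDHG, Theorem~\ref{thm:main} & $N\log\frac1\epsilon$ & $N$ & real data\\ \hline
\end{tabular}
\caption{First-order methods for \eqref{eq:ot}, with logarithms of quantities other than $\epsilon$ omitted. The fifth row uses the restart length in \cite[Theorem 2]{pdot}, which that paper summarizes with exponent $3.5$. The accuracy measures differ between rows; Corollary~\ref{cor:dist} converts our duality gap into distance to the optimal set.}\label{tab}
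\end{table}

The method rests on three observations. First, suppose a feasible pair is centered in a weak sense that involves only bottleneck capacities. In the coordinates of a maximum spanning tree, reducing the gap then amounts to solving a matrix game with entries $\tO(N)$ to constant accuracy. Second, centering all $mn$ entries would be too expensive, but it suffices to center a random sample of $\tO(N)$ of them. Third, in a suitable ordering of the entries, the exponents of the PDHG iterates change by nearly piecewise constant vectors. This lets us sample from the iterates without forming them.

Our results are complexity bounds in exact arithmetic. The constants and logarithmic factors are large, and we make no claim about practical speed.

\subsection{Related literature}

{\bf Linearly convergent first-order methods.} Restarted PDHG for linear programming (LP) was analyzed under sharpness by Applegate, Hinder, Lu and Lubin~\cite{ahll}. Hinder~\cite{hinder} treated totally unimodular LPs, and Xiong~\cite{xiong} treated LPs with a unique optimum. Liu, Lu and Ge~\cite{llg} recently proved full identification for PDHG under degeneracy, with a data-independent local rate for OT. The global bounds in these works depend polynomially on the data or on a condition measure. Cole, Hertrich, Tao and V\'egh~\cite{cole} avoid such dependence by fixing variables, at the price of a much larger polynomial in the dimension.

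{\bf Fast algorithms for network flow.} Nearly or almost linear time for OT is known through interior-point methods with advanced graph data structures~\cite{bln,ckl}, and it can be combined with depth $\tO(\sqrt N)$ for polynomially bounded data~\cite{bgjv}. There is also a combinatorial $N^{2+o(1)}$ algorithm~\cite{hjs}. Closest to our approach is the near-linear minimum-cost flow algorithm of Wice~\cite{wice}. It takes long steps along a central path using a stochastic first-order method in cut coordinates, with randomly refreshed stored values. It is sequential, takes its cuts from a congestion approximator, and has a word-RAM running time with a high power of the bit length. Our method uses one spanning tree per restart, has depth $\tO(N)$ per bit of accuracy, and its flop count has a single factor $\log\frac1\epsilon$. We do not improve the polynomial dependence on dimension of the best flow algorithms, and they are faster when $m\ll n$. Our improvement is over the methods in Table~\ref{tab}.

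{\bf Origins of the techniques.} Maximum spanning trees and maximum-weight bases are classical preconditioners for interior-point methods~\cite{rv,mot}. For PDHG, forest preconditioners appear in~\cite{mywc,ymwc} and central-path rescaling in~\cite{xf}. Writing an LP as a skew-symmetric game goes back to Dantzig~\cite{dantzig}. Centering at a cost governed by the rank, instead of the number of variables, is the theme of Lee and Sidford~\cite{ls}. Our centering step combines the $\varepsilon$-net argument of Haussler and Welzl~\cite{hw} with weighted sampling in the style of Clarkson~\cite{clarkson}. The inner loop is Bregman PDHG~\cite{cp} with the sampling of Grigoriadis and Khachiyan~\cite{gk}; bounds like Lemma~\ref{lem:inner} appear in~\cite{jkn,clo}. Implicit sampling from exponential weights is studied in~\cite{cjst,bgjst}, the latter using rejection from stale estimates. Orderings that few ranges cross often are familiar from range searching~\cite{cw}.

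\subsection{Notation}
We assume $m,n\ge2$, $f,g>0$ and $C_{\max}=\max_{ij}C_{ij}>0$. Empty rows and columns can be deleted, and the other excluded cases are trivial. We view $E=[m]\times[n]$ as the edge set of the complete bipartite graph on the $N$ rows and columns. The primal-dual optimal set is $\mathcal Z^*$, $\dist$ is Euclidean distance, $[\cdot]^+$ is the positive part, and $\circ$ is the entrywise product. In our results $\tO$ hides only powers of $\log N$. A flop is an arithmetic operation or comparison on reals, an evaluation of $\exp$, a rounding to a power of two, or a uniform random draw.

\section{Preliminary}

Problem \eqref{eq:ot} is the LP $\min\{c^\top x:Ax=b,\ x\ge0\}$, where $c=\mathrm{vec}(C)$, $b=(f,g)$, and the column $A_e$ has ones at the two endpoints of $e$. One has $\|A\|_2=\sqrt N$. A dual vector $y=(p,q)$ has slack $s=c-A^\top y$.

Let $\mathcal A$ be the affine space of pairs $z=(x,y)$ with $Ax=b$ and $\sum_ip_i=\sum_jq_j$. The last condition only fixes the shift $(p+\sigma\one,q-\sigma\one)$, so that $s$ determines $y$. We call $z\in\mathcal A$ \emph{feasible} if $x,s\ge0$. The gap $G(z)=c^\top x-b^\top y=\ip xs$ is affine on $\mathcal A$. For $z,z'\in\mathcal A$ we have $\ip{x-x'}{s-s'}=0$, that is,
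\begin{equation}\label{eq:orth}
\ip{x}{s'}+\ip{x'}{s}=G(z)+G(z').
\end{equation}

Let $B\subseteq E$ be a rooted spanning tree and $\bar B=E\setminus B$. For $a\in B$, let $V_a$ be the set of nodes below $a$. Each $e=(i,j)\in\bar B$ has a unique expansion $A_e=\sum_{a\in B}T_{ae}A_a$, and
\begin{equation}\label{eq:T}
T_{ae}=\pm\big(\one[i\in V_a]-\one[j\in V_a]\big),
\end{equation}
with a sign that depends only on $a$. So $T_{ae}\ne0$ exactly when $a$ lies on the tree path between $i$ and $j$. The variables $(x_{\bar B},s_B)$ are free coordinates on $\mathcal A$, and the others depend on them through
\begin{equation}\label{eq:tableau}
(x'-x)_B=-T(x'-x)_{\bar B},\qquad (s'-s)_{\bar B}=T^\top(s'-s)_B .
\end{equation}
A system with matrix $A_B$ or $A_B^\top$ is solved by signed sums over subtrees or root paths. Given a depth-first traversal, such a \emph{tree solve} is a prefix sum, with $O(N)$ flops and $O(\log N)$ depth.

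The algorithm analyzed in \cite{pdot}, which we call \emph{plain restarted PDHG}, iterates
\begin{equation}\label{eq:pdhg}
x^+=[x-\eta(c-A^\top y)]^+,\qquad y^+=y+\eta\big(b-A(2x^+-x)\big).
\end{equation}
Its $t$-th inner loop starts at $z^{t,0}$. It restarts from the running average $\bar z$ as soon as $\KKT(\bar z)\le\beta\,\KKT(z^{t,0})$, where $\beta\in(0,1)$ and
\[
\KKT(z)=\big\|\big(Ax-b,\ [A^\top y-c]^+,\ \tfrac1R[c^\top x-b^\top y]^+\big)\big\|_2 .
\]
The following known result is used only in Section~\ref{sec:rational}.

\begin{lem}[{\cite[Theorem 1]{cupdlp}; see \cite[Lemma 1]{pdot}}]\label{lem:known}
Let $z^{0,0}=0$, $\eta=1/(2\|A\|_2)$ and $R=4\|z^\star\|_2$ for some $z^\star\in\mathcal Z^*$. Suppose $\alpha\,\dist(z,\mathcal Z^*)\le\KKT(z)$ whenever $x\ge0$ and $\|z\|_2\le R$. Then every inner loop of plain restarted PDHG has length $O(\|A\|_2/(\alpha\beta))$, and $\dist(z^{t,0},\mathcal Z^*)\le\beta^t\KKT(0)/\alpha$.
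\end{lem}

\section{Tree-restarted PDHG for optimal transport}\label{sec:alg}

This section defines the coordinates used after a restart, states the algorithm, and shows how to run one step in $\tO(N)$ flops. The parameters depend only on the dimensions:
\[
\lambda=\lceil\log_2(4mn)\rceil,\quad \theta=\frac1{8\lambda},\quad h=24N\lambda,\quad \nu=40000\lambda h,\quad L=25\nu,\quad \tau=336L(\lambda+1).
\]
Thus $\lambda\ge4$ and $\tau=O(N\log^3N)$.

\subsection{Tree coordinates}

\begin{mydef}
For $x\ge0$, the \emph{bottleneck capacity} $\kappa_e(x)$ is the maximum, over undirected paths joining the endpoints of $e$, of the smallest value of $x$ on the path. A feasible $z\in\mathcal A$ is \emph{centered} if $\kappa_e(x)s_e>0$ for all $e$ and
\[
\Phi(z):=\sum_{e\in E}\rho_e(z)\le4mn,\qquad\text{where}\quad\rho_e(z):=\left(\frac{G(z)}{\nu\,\kappa_e(x)\,s_e}\right)^{\lambda}.
\]
\end{mydef}

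Fix a centered $z$, write $G=G(z)$, and let $B$ be a maximum spanning tree for the weights $x$. Then $\kappa_e(x)$ is the smallest value of $x$ on the tree path of $e$. In particular, $x_a=\kappa_a(x)>0$ for $a\in B$, and $G>0$. Since $\rho_e(z)\le4mn\le2^\lambda$,
\begin{equation}\label{eq:central}
\kappa_e(x)s_e\ge G/(2\nu)\qquad\text{for all }e\in E.
\end{equation}

Let $d_e$ be the largest power of two not exceeding $s_e$ if $e\in\bar B$, and not exceeding $x_e$ if $e\in B$. To a point $z'\in\mathcal A$ we assign scaled free variables $u$ and scaled dependent variables $\phi$:
\[
(u_e,\phi_e)=\Big(\frac{d_ex'_e}{2G},\frac{s'_e}{d_e}\Big)\quad(e\in\bar B),\qquad
(u_a,\phi_a)=\Big(\frac{d_as'_a}{2G},\frac{x'_a}{d_a}\Big)\quad(a\in B).
\]
Then $z'=z(u)$ and $\phi=\phi(u)$ are affine functions of $u\in\mathbb R^E$. Let $u^\circ$ be the coordinates of $z$ itself.

\begin{prop}\label{prop:coord}
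The following hold.
\begin{enumerate}
\item[(i)] $\phi(u)=\phi(u^\circ)+S(u-u^\circ)$, where $S_{ea}=-S_{ae}=2GT_{ae}/(d_ed_a)$ for $e\in\bar B$, $a\in B$, and all other entries of $S$ vanish. Moreover, $|S_{ea}|\le16\nu$.
\item[(ii)] $u^\circ\ge0$, $\|u^\circ\|_1\le\frac12$ and $1\le\phi_e(u^\circ)<2$ for all $e$.
\item[(iii)] For $z'=z(u)$, we have $x'_es'_e=2Gu_e\phi_e(u)$ and $G(z')=2G\ip{\phi(0)}u$.
\end{enumerate}
\end{prop}
\begin{proof}
The formula in (i) is \eqref{eq:tableau} after scaling. If $T_{ae}\ne0$, then $x_a\ge\kappa_e(x)$, so \eqref{eq:central} gives $|S_{ea}|\le8G/(s_ex_a)\le16\nu$. Part (ii) follows from $u^\circ_e\le x_es_e/(2G)$ and the choice of $d$. The first identity in (iii) holds by definition. Summing it and using $\ip u{Su}=0$ gives the second.
\end{proof}

\subsection{The algorithm}

Let $\Omega=\{u\ge0:\|u\|_1\le1\}$. Given $Q\subseteq E$ with $|Q|\le h$, the inner loop looks for $u\in\Omega$ satisfying
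\begin{subequations}\label{eq:sys}
\begin{align}
-\phi_e(u)&\le0\qquad(e\in E),\label{eq:feas}\\
2\ip{\phi(0)}u-\tfrac14&\le0,\label{eq:gap}\\
25-\phi_e(u)-2500h\,u_e&\le0\qquad(e\in Q).\label{eq:cent}
\end{align}
\end{subequations}
These conditions ask for feasibility, a smaller gap, and better centering on $Q$.

Let $F(u)$ be the vector of left-hand sides, with one identically zero entry appended. Adding the coordinate $u_0=1-\sum_eu_e$ identifies $\Omega$ with a probability simplex. Then $F(u)=Mu$, where the columns of $M$ are the values of $F$ at the vertices of $\Omega$. Proposition~\ref{prop:coord} gives $|\phi_e(u)|\le2+24\nu$ on $\Omega$ and $|\phi_e(0)|\le2+8\nu$. Hence all entries of $M$ lie in $[-L,L]$. Both dimensions of $M$ are at most $D=2mn+2$, and
\[
D\le\min\{2^\lambda,N^2\},\qquad\ln(2D)\le\lambda .
\]

Algorithm~\ref{alg} applies entropic PDHG to $\min_u\max_vv^\top Mu$ over two simplices. For a probability vector $w$, $\mathrm{Sample}(w)$ is the empirical distribution of $\tau$ independent draws from $w$.

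\begin{algorithm}[ht]
\caption{Tree-restarted PDHG for \eqref{eq:ot}}\label{alg}
{\bf Input:} the centered point $z^0$ of Lemma~\ref{lem:init}, step-size $\eta=1/(2L)$\;
\For{$t=0,1,2,\dots$}{
form the tree coordinates at $z^t$\;
$Q\gets$ the set of edges seen in $h$ independent draws from $\rho(z^t)/\Phi(z^t)$\;
$u^0,v^0\gets$ uniform distributions, $\hat u^0\gets\mathrm{Sample}(u^0)$, $\hat v^0\gets\mathrm{Sample}(v^0)$\;
\For{$k=0,\dots,\tau-1$}{
$u^{k+1}\propto u^k\circ\exp(-\eta M^\top\hat v^k)$,\quad $\hat u^{k+1}\gets\mathrm{Sample}(u^{k+1})$\;
$v^{k+1}\propto v^k\circ\exp(\eta M(2\hat u^{k+1}-\hat u^k))$,\quad $\hat v^{k+1}\gets\mathrm{Sample}(v^{k+1})$\;
}
$\bar u\gets\frac1\tau\sum_{k=1}^\tau\hat u^k$,\quad $z^+\gets(1-\theta)z^t+\theta z(\bar u)$\;
{\bf restart:} $z^{t+1}\gets z^+$ if $z^+$ is centered and $G(z^+)\le(1-\frac\theta4)G(z^t)$; otherwise $z^{t+1}\gets z^t$\;
}
\end{algorithm}

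\subsection{Efficient implementation}

The vectors $u^k$ and $v^k$ have about $mn$ entries, and all of them may change at each step. However, the algorithm only needs samples from them. We call the inner loop with exact samples the \emph{ideal} loop. From now on, Algorithm~\ref{alg} is understood to use the following implementation.

\begin{lem}\label{lem:impl}
Fix a centered $z$ and a set $Q$. After a setup with $\tO(N^2)$ flops and $\tO(N)$ depth, the inner loop can be run with $\tO(N)$ flops and $\tO(1)$ depth per step. Its output can be coupled to equal that of the ideal loop with probability at least $7/8$.
\end{lem}

\begin{proof}
We treat both players in the same way. Each iterate is proportional to $\exp(\ell^k)$, where $\ell^0=0$ and the increment $\dot\ell=\ell^{k+1}-\ell^k$ is the exponent in Algorithm~\ref{alg}. Thus $\|\dot\ell\|_\infty\le3\eta L=\frac32$.

\emph{Step 1: evaluating one exponent.} For weights $v$ on the rows of $M$, let $v_g$ be the weight of \eqref{eq:gap}. Let $v''_e$ be the weight of row $e$ of \eqref{eq:cent}, or zero if $e\notin Q$. Let $v'_e$ be $v''_e$ plus the weight of row $e$ of \eqref{eq:feas}. Since $S^\top=-S$,
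\begin{equation}\label{eq:grad}
(M^\top v)_e-(M^\top v)_0=(Sv')_e+2v_g\phi_e(0)-2500h\,v''_e .
\end{equation}
The entries of $Mu$ are given by \eqref{eq:sys} with $\phi(u)=\phi(0)+Su$. We precompute $\phi(0)$, and we maintain the running sums of the empirical vectors and the exponent of the single row \eqref{eq:gap}. It then remains to evaluate entries of $S\sigma$, for a vector $\sigma$ that changes in $O(\tau)$ places per step.

To do so, maintain $\sum_{e\in\bar B}A_e\sigma_e/d_e$ and perform two tree solves per step:
\[
A_a^\top\chi=\sigma_a/d_a\quad(a\in B),\qquad A_B\psi=\sum_{e\in\bar B}A_e\sigma_e/d_e .
\]
Then $(S\sigma)_e=2GA_e^\top\chi/d_e$ for $e\in\bar B$, and $(S\sigma)_a=-2G\psi_a/d_a$ for $a\in B$. So after $\tO(N)$ flops per step, each entry of $\ell^k$ is available in $O(1)$ flops, up to a common additive constant.

\emph{Step 2: ordering the strategies.} For $e\notin B\cup Q$, call column $e$ of $M$ and row $e$ of \eqref{eq:feas} \emph{ordinary}. Each player has at most $3h$ other strategies, which we call \emph{special}. By \eqref{eq:grad} and Proposition~\ref{prop:coord}, the increment on ordinary strategies has the form
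\begin{equation}\label{eq:incr}
\dot\ell_e=\text{const}+\eta\,\omega\,\phi_e(u^\circ)+\sum_{a\in B}\eta S_{ea}w_a,\qquad|\omega|\le2,\quad\|w\|_1\le4 .
\end{equation}
Indeed, for the $u$-player $\omega=-2\hat v_g$ and $w=(2\hat v_gu^\circ-\hat v')_B$, where $\hat v=\hat v^k$. For the $v$-player, $\omega=-1$ and $w=(u^\circ-2\hat u^{k+1}+\hat u^k)_B$.

List the ordinary strategies $e=(i,j)$ lexicographically by $d_e$, then by $i$, then by the depth-first rank of $j$ in $B$. Put the special strategies last. The ordinary strategies with a given pair $(d_e,i)=(d,i)$ form a contiguous \emph{block}. Each $V_a$ is an interval in depth-first order. By \eqref{eq:T}, for each $a\in B$ a block therefore splits into at most three \emph{runs} on which $S_{ea}$ is constant. Binary search finds these runs.

\emph{Step 3: sampling from stale offsets.} Build a balanced binary tree on the list. Its height is at most $\lambda$, and its nodes are intervals $J$ of positions. For an internal node $J$ with left child $J'$ and right child $J''$, define the offset $o_J(\ell)=\ell_{\min J''}-\ell_{\min J}$. For every position $e$,
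\[
\ell_e-\ell_1=\sum_{J:\,e\in J''}o_J(\ell).
\]
We store estimates $\tilde o_J$, initially zero, together with weights $W_J=W_{J'}+\exp(\tilde o_J)W_{J''}$, where leaves have weight one. A random descent from the root produces a position $e$ with probability proportional to $\exp(\tilde\ell_e)$, where $\tilde\ell_e=\sum_{J:\,e\in J''}\tilde o_J$. We accept it with probability $\min\{1,\exp(\ell^k_e-\ell^k_1-\tilde\ell_e-1)\}$. Suppose that
\begin{equation}\label{eq:inv}
|\tilde o_J-o_J(\ell^k)|\le1/\lambda\qquad\text{for all internal }J.
\end{equation}
Then $|\ell^k_e-\ell^k_1-\tilde\ell_e|\le1$. Hence each attempt succeeds with probability at least $\exp(-2)$, and an accepted position is an exact sample. We allow $O(\log\tau)$ attempts per draw and return an arbitrary position if all fail.

\emph{Step 4: refreshing the offsets.} To \emph{touch} a position is to reset $\tilde o_J$ to its current true value at all internal nodes containing it, and to recompute their weights from the bottom up. A \emph{poll} performs one of the following three actions, each with probability $\frac13$.
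\begin{enumerate}
\item[(a)] Touch a uniformly random special position.
\item[(b)] Touch a uniformly random position.
\item[(c)] If $w\ne0$, draw $a\in B$ with probability $|w_a|/\|w\|_1$. Draw $i\in[m]$ uniformly. Draw $d$ uniformly among the at most $\lambda$ powers of two with $1/N<2\eta G/(d\,d_a)\le1$. Touch both ends of every run of $a$ in the block $(d,i)$.
\end{enumerate}
Let $\pi_J$ be the probability that one poll touches a position in $J$. We claim that
\begin{equation}\label{eq:poll}
|o_J(\dot\ell)|\le27h\,\pi_J .
\end{equation}
If $J$ contains a special position, then $\pi_J\ge1/(9h)$ and $|o_J(\dot\ell)|\le3$, so the claim holds.

Otherwise we use \eqref{eq:incr}. The term with $\omega$ and the terms with $\eta|S_{ea}|\le1/N$ total at most $4\eta+4/N\le5/N$ in each entry. Action (b) gives $\pi_J\ge2/(3N^2)$. So these terms contribute at most $10/N\le15N\pi_J$ to $|o_J(\dot\ell)|$.

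Group the remaining terms by the triple $(a,d,i)$. One triple contributes a vector that vanishes outside its block, is constant on each run, and has entries at most $|w_a|$ in absolute value. Its offset at $J$ is zero unless $J$ contains an end of a run, and is always at most $2|w_a|$ in absolute value. A poll selects this triple with probability at least $|w_a|/(12\lambda m)$. So all triples together contribute at most $24\lambda m\,\pi_J$. Since $15N+24\lambda m\le27h$, this proves \eqref{eq:poll}.

After each increment, and before sampling, we perform $P=\lceil27h\lambda\ln(32D\tau^2)\rceil=\tO(N)$ independent polls.

\emph{Step 5: failure probability and cost.} Run the polls alongside the ideal loop, which they do not influence. Conditionally on its whole trajectory, the polls are independent. Suppose $|o_J(\ell^{k_1})-o_J(\ell^{k_0})|>1/\lambda$ for some $k_0<k_1$. By \eqref{eq:poll} and the linearity of $o_J$, the probability that $J$ is untouched at times $k_0+1,\dots,k_1$ is at most $\exp(-P/(27h\lambda))$. There are at most $2D\tau^2$ choices of player, $J$, $k_0$ and $k_1$. Hence \eqref{eq:inv} holds throughout with probability at least $15/16$.

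While \eqref{eq:inv} holds, an implemented draw can be coupled to equal the ideal one unless all its attempts fail. There are $2\tau(\tau+1)$ draws, so $O(\log\tau)$ attempts per draw make the total probability of such a failure at most $1/16$. This gives the coupling.

Each poll and each draw costs $\tO(1)$ flops. The polls of one step run in parallel, with the weights recomputed level by level, and so do the draws. Counts are aggregated by sorting. The setup consists of one traversal of $B$, the computation of $\phi(0)$, a sort of the strategies, and the construction of the two binary trees.
\end{proof}

\section{Theoretical guarantees}

Section~\ref{sec:real} proves the main theorem, which needs no assumption on the data. Section~\ref{sec:rational} turns to rational data, where we bound the distance to the optimal set and analyze plain restarted PDHG.

\subsection{Global convergence with real data}\label{sec:real}

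\begin{thm}\label{thm:main}
Let $\{z^t\}$ be the restart points of Algorithm~\ref{alg} on any instance of \eqref{eq:ot}.
\begin{enumerate}
\item[(i)] Every $z^t$ is primal and dual feasible, the gaps $G(z^t)$ are nonincreasing, and
\[
\EE\,G(z^t)\le3C_{\max}\Big(1-\frac1{64\lambda}\Big)^t\qquad\text{for all }t\ge0 .
\]
\item[(ii)] Every inner loop has $\tau=O(N\log^3N)$ steps, each with $\tO(N)$ flops and $\tO(1)$ depth. The initialization and each restart take $\tO(N^2)$ flops and $\tO(N)$ depth.
\end{enumerate}
\end{thm}

Markov's inequality at $t=\lceil64\lambda\ln(3/(\epsilon\delta))\rceil$ gives the following complexity bound.

\begin{cor}\label{cor:main}
Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} finds a feasible pair with gap at most $\epsilon C_{\max}$ within $O(N\log^4N\log\frac3{\epsilon\delta})$ PDHG steps. This takes $\tO(N^2\log\frac3{\epsilon\delta})$ flops and $\tO(N\log\frac3{\epsilon\delta})$ parallel depth.
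\end{cor}

\begin{rem}
The algorithm does not use $\epsilon$, and it has no identification phase or rounding step. The gap is known at each restart, so the randomness affects only the time needed to reach a given accuracy.
\end{rem}

The proof uses four lemmas. They provide a centered starting point, show that \eqref{eq:sys} has a solution, bound the error of the inner loop, and show that a restart preserves centering.

\begin{lem}\label{lem:init}
A centered $z^0$ with $G(z^0)\le3C_{\max}$ can be computed in $O(N^2)$ flops and $\tO(N)$ depth.
\end{lem}
\begin{proof}
On each side of the graph, the numbers $1+\lfloor Nb_v\rfloor$ sum to more than $N$. So there are integers $1\le k_v\le1+\lfloor Nb_v\rfloor$ that sum to $N-1$ on each side.

These are the degrees of a spanning tree. Indeed, while more than two nodes remain, a side with at least half of them has a node with $k_v=1$, and the other side has a node with $k_v\ge2$. Join these two, delete the first, and decrement the degree of the second. Finish by joining the last two nodes.

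Put mass $\frac12\min\{f_i,g_j,1/N\}$ on each tree edge $(i,j)$. A node with $b_v<1/N$ is a leaf, and any other node has degree at most $2Nb_v$. So no marginal is exceeded, and the total mass used is less than $\frac12$. If $f',g'$ are the remaining marginals, adding $f'g'^\top/\|f'\|_1$ gives a feasible plan $x$. Interior nodes of tree paths have $b_v\ge1/N$. Therefore
\[
\kappa_{ij}(x)\ge\tfrac12\min\{f_i,g_j,1/N\}\qquad\text{for all }(i,j).
\]

Take $p_i=-C_{\max}(1+\frac1{Nf_i})$ and $q_j=-\frac{C_{\max}}{Ng_j}$, shifted so that $z^0=(x,y)\in\mathcal A$. Then $s_{ij}\ge C_{\max}/(N\min\{f_i,g_j,1/N\})$, so $\kappa_e(x)s_e\ge C_{\max}/(2N)$ for all $e$. Also $G(z^0)=c^\top x+2C_{\max}\le3C_{\max}$. Hence $\rho_e(z^0)\le(6N/\nu)^\lambda\le1$.
\end{proof}

In the next three lemmas, $z=z^t$ is centered and $G=G(z)$.

\begin{lem}\label{lem:exist}
For every $Q$ with $|Q|\le h$, the system \eqref{eq:sys} has a solution $u^*\in\Omega$.
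\end{lem}
\begin{proof}
Let $w_e=\frac G8\big(\frac{\one[e\in Q]}h+\frac1{mn}\big)>0$. The transportation polytope is compact and contains the positive point $fg^\top$. So $c^\top x'-\sum_ew_e\ln x'_e$ has a positive minimizer on it. The optimality conditions give a feasible $z'\in\mathcal A$ with $x'_es'_e=w_e$ for all $e$. In particular, $G(z')\le G/4$.

Let $u^*\ge0$ be the coordinates of $z'$. By \eqref{eq:orth},
\[
\|u^*\|_1\le\frac{\ip{x'}s+\ip x{s'}}{2G}=\frac{G+G(z')}{2G}\le1 .
\]
Feasibility of $z'$ gives \eqref{eq:feas}, and Proposition~\ref{prop:coord}(iii) gives \eqref{eq:gap}. For $e\in Q$ we have $u^*_e\phi_e(u^*)\ge1/(16h)$. The AM--GM inequality then gives $\phi_e(u^*)+2500h\,u^*_e\ge2\sqrt{2500/16}=25$.
\end{proof}

\begin{lem}\label{lem:inner}
For every such $Q$, the ideal inner loop returns $\bar u$ with $\max_r(M\bar u)_r\le\frac12$ with probability at least $7/8$.
\end{lem}
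\begin{proof}
Write $\dot u^k=u^{k+1}-u^k$, $\dot v^k=v^{k+1}-v^k$ and $\tilde u^k=2\hat u^{k+1}-\hat u^k$. For every probability vector $v$, the entropic updates satisfy
\begin{align*}
\eta(\hat v^k)^\top M(u^{k+1}-u^*)&=\mathrm{KL}(u^*\|u^k)-\mathrm{KL}(u^*\|u^{k+1})-\mathrm{KL}(u^{k+1}\|u^k),\\
\eta(v-v^{k+1})^\top M\tilde u^k&=\mathrm{KL}(v\|v^k)-\mathrm{KL}(v\|v^{k+1})-\mathrm{KL}(v^{k+1}\|v^k).
\end{align*}
Sum over $0\le k<\tau$ and apply Pinsker's inequality. The two initial divergences are at most $\lambda$ each. Also $Mu^*\le0$ and $\sum_k\tilde u^k=\tau\bar u+\hat u^\tau-\hat u^0$. Maximizing over $v$ gives
\begin{equation}\label{eq:sum}
\tau\max_r(M\bar u)_r\le2L+4L\lambda-L\sum_k\big(\|\dot u^k\|_1^2+\|\dot v^k\|_1^2\big)+\sum_k\Gamma_k,
\end{equation}
where $\Gamma_k=(v^{k+1})^\top M\tilde u^k-(\hat v^k)^\top Mu^{k+1}$.

Let $\xi^k=\hat u^k-u^k$ and $\zeta^k=\hat v^k-v^k$. Expanding,
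\begin{align*}
\Gamma_k&=(\dot v^k)^\top M\dot u^k+\big[(v^{k+1})^\top Mu^{k+1}-(v^k)^\top Mu^k\big]+\Xi_k,\\
\Xi_k&=2(v^{k+1})^\top M\xi^{k+1}-(v^{k+1})^\top M\xi^k-(\zeta^k)^\top Mu^{k+1}.
\end{align*}
The brackets telescope to at most $2L$. Set $v^{-1}=v^0$. The vectors $v^k$, $v^{k-1}$ and $u^k$ are determined before the mean-zero errors $\xi^{k+1}$, $\xi^k$ and $\zeta^k$ are drawn, respectively. Hence
\[
\EE\,\Xi_k=\EE\big[2(\dot v^k)^\top M\xi^{k+1}-(\dot v^k+\dot v^{k-1})^\top M\xi^k-(\zeta^k)^\top M\dot u^k\big].
\]

Hoeffding's inequality gives $\Pr(\|M\xi^k\|_\infty^2>l)\le2D\exp(-\tau l/(2L^2))$. Integrating over $l$,
\[
\EE\|M\xi^k\|_\infty^2\le\varsigma^2:=2L^2(\lambda+1)/\tau,
\]
and the same bound holds for $M^\top\zeta^k$. Put $\mu_k=(\EE\|\dot u^k\|_1^2)^{1/2}$ and $\mu'_k=(\EE\|\dot v^k\|_1^2)^{1/2}$. By Cauchy--Schwarz, $\sum_k\EE\,\Xi_k\le\varsigma\sum_k(\mu_k+4\mu'_k)$. Moreover, $(\dot v^k)^\top M\dot u^k\le\frac L2(\|\dot u^k\|_1^2+\|\dot v^k\|_1^2)$. Taking expectations in \eqref{eq:sum},
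\begin{align*}
\tau\,\EE\max_r(M\bar u)_r&\le4L(\lambda+1)+\sum_k\Big(\varsigma(\mu_k+4\mu'_k)-\frac L2(\mu_k^2+\mu_k'^2)\Big)\\
&\le4L(\lambda+1)+\frac{17\tau\varsigma^2}{2L}=21L(\lambda+1).
\end{align*}
So the expected maximum is at most $1/16$. The maximum is nonnegative because $M$ has a zero row, and Markov's inequality finishes the proof.
\end{proof}

The system \eqref{eq:sys} improves the centering only on $Q$. The next lemma shows that the improvement carries over to most of the $\rho$-weight of $E$. The reason is that all $mn$ products $\kappa_e(x)s_e$ are determined by an ordered tree and $O(N)$ real numbers.

\begin{lem}\label{lem:restart}
With probability at least $7/8$, the set $Q$ has the following property. For every $\bar u\in\Omega$ with $\max_r(M\bar u)_r\le\frac12$, the point $z^+=(1-\theta)z+\theta z(\bar u)$ is centered and satisfies $G(z^+)\le(1-\frac\theta4)G$.
\end{lem}
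\begin{proof}
\emph{The good event.} Define thresholds
\[
r_e=\min\{(1+1/\lambda)\kappa_e(x)s_e,\ G/\nu\}.
\]
For a feasible $z'$ with all $\kappa_e(x')>0$, let $U(z')=\{e:\kappa_e(x')s'_e<r_e\}$. The family of all such sets does not depend on $Q$. We bound its size.

List the edges of a maximum spanning tree of $x'$ in order of weight. There are at most $(mn)^{N-1}$ such lists. A list determines, for each $e$, a tree edge $a(e)$ with $\kappa_e(x')=x'_{a(e)}$. Then $e\in U(z')$ if and only if
\[
c_e-A_e^\top y'-r_e/x'_{a(e)}<0 .
\]
The left side is affine in the $2N-1$ parameters consisting of $y'$ and the reciprocals of the tree weights. By the standard bound for hyperplane arrangements, $mn$ strict affine inequalities in $2N-1$ variables have at most $(mn+1)^{2N-1}$ truth patterns. So the family has at most $(mn+1)^{3N}\le2^{3N\lambda}$ members.

A fixed set $U$ with $\sum_{e\in U}\rho_e(z)>\Phi(z)/8$ is disjoint from $Q$ with probability at most $(7/8)^h\le2^{-4N\lambda}$. Hence, with probability at least $1-2^{-N\lambda}\ge7/8$,
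\begin{equation}\label{eq:net}
U(z')\cap Q=\emptyset\quad\Longrightarrow\quad\sum_{e\in U(z')}\rho_e(z)\le\Phi(z)/8\qquad\text{for all such }z'.
\end{equation}
Assume \eqref{eq:net}, and let $z(\bar u)$ have plan $\bar x$ and slack $\bar s$.

\emph{Feasibility and gap.} The free variables of $z(\bar u)$ are nonnegative. Since $\phi_e(\bar u)\ge-\frac12$, each dependent variable is at least $-\frac12$ times its value at $z$. Therefore
\begin{equation}\label{eq:mono}
x^+\ge(1-2\theta)x,\qquad s^+\ge(1-2\theta)s,\qquad\kappa_e(x^+)\ge(1-2\theta)\kappa_e(x).
\end{equation}
Thus $z^+$ is feasible and all products $\kappa_e(x^+)s^+_e$ are positive. Row \eqref{eq:gap} gives $G(z(\bar u))\le\frac34G$, so $G(z^+)\le(1-\frac\theta4)G$.

\emph{Sampled edges.} Let $e\in Q$. Row \eqref{eq:cent} shows that $\phi_e(\bar u)\ge24$ or $\bar u_e\ge1/(5000h)$.

Suppose first that $\phi_e(\bar u)\ge24$. If $e\in\bar B$, then $\bar s_e\ge12s_e$, so $s^+_e\ge(1+11\theta)s_e$. If $e\in B$, then likewise $\kappa_e(x^+)\ge x^+_e\ge(1+11\theta)\kappa_e(x)$. In both cases, \eqref{eq:mono} and $\theta\le\frac1{32}$ show that the product $\kappa_es_e$ grows by a factor of at least
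\[
(1+11\theta)(1-2\theta)\ge1+8\theta=1+1/\lambda .
\]

Suppose next that $\bar u_e\ge1/(5000h)$. Then $\bar x_es_e\ge G/(2500h)$ if $e\in\bar B$, and $x_e\bar s_e\ge G/(2500h)$ if $e\in B$. In both cases,
\[
\kappa_e(x^+)s^+_e\ge x^+_es^+_e\ge\frac{\theta(1-2\theta)G}{2500h}\ge\frac G\nu .
\]
So in all cases $e\notin U(z^+)$, and \eqref{eq:net} applies to $z^+$.

\emph{The potential.} Recall that $G(z^+)\le G$. For $e\notin U(z^+)$, the inequality $(1+1/\lambda)^\lambda\ge2$ gives $\rho_e(z^+)\le\max\{\rho_e(z)/2,1\}$. For every $e$, \eqref{eq:mono} and Bernoulli's inequality give $\rho_e(z^+)\le(1-\frac1{4\lambda})^{-2\lambda}\rho_e(z)\le2\rho_e(z)$. Hence
\[
\Phi(z^+)\le\tfrac12\Phi(z)+mn+2\cdot\tfrac18\Phi(z)\le4mn .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Lemma~\ref{lem:init} and the restart test, every $z^t$ is centered and the gap never increases. Condition on $z^t$. By Lemmas~\ref{lem:impl}, \ref{lem:inner} and~\ref{lem:restart}, the candidate $z^+$ passes the test with probability at least $1-\frac38\ge\frac12$. Therefore $\EE[G(z^{t+1})\mid z^t]\le(1-\frac\theta8)G(z^t)$, and $\frac\theta8=\frac1{64\lambda}$.

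(ii) Lemmas~\ref{lem:impl} and~\ref{lem:init} cover the inner loop and the initialization. Prim's algorithm finds a maximum spanning tree in $N$ rounds, each with $O(N)$ flops and $O(\log N)$ depth. It also yields all bottleneck capacities: when a node is attached by an edge $a$, its capacity to each earlier node is the minimum of $x_a$ and its parent's capacity to that node (taken as $\infty$ for the parent itself). Computing $\rho$, drawing $Q$, recovering $z(\bar u)$ by two tree solves, and completing the test take $\tO(mn)$ further flops and $\tO(1)$ depth.
\end{proof}

\subsection{Global complexity with rational data}\label{sec:rational}

We now adopt the setting of \cite[Section 4.2]{pdot}. In this subsection $z=(x,y)$ need not lie in $\mathcal A$.

\begin{ass}\label{ass}
All entries of $C$, $f$ and $g$ are integer multiples of $\Delta>0$, and $H$ is the largest of them.
\end{ass}

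\begin{thm}\label{thm:plain}
Consider plain restarted PDHG started at the origin.
\begin{enumerate}
\item[(i)] Let $\eta=1/(2\sqrt N)$ and $R=4\,\dist(0,\mathcal Z^*)$. Under Assumption~\ref{ass}, every inner loop has length $O\big(\frac1\beta\frac H\Delta N^{1.5}\big)$, and $\dist(z^{t,0},\mathcal Z^*)\le27\beta^tNH/\Delta$.
\item[(ii)] Let $m=n\ge100$ be even, let $1/(n\Delta)\ge2$ be an integer, and let $H\ge1$ be a multiple of $\Delta$. There is an instance satisfying Assumption~\ref{ass} on which at least $\frac1{12}\frac H\Delta N^{1.5}$ iterations are needed to reach $\dist(z,\mathcal Z^*)\le1$. This holds for every $\eta\le1/(2\sqrt N)$ and every choice of restart times.
\end{enumerate}
\end{thm}

\begin{rem}
The corresponding restart length in \cite[Theorem 2]{pdot} is $\frac{1536}\beta\frac H\Delta N^3$. For constant $\beta$, Theorem~\ref{thm:plain} determines the worst-case number of iterations to constant accuracy, up to a factor $\log(NH/\Delta)$.
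\end{rem}

For Algorithm~\ref{alg}, the ratio $H/\Delta$ enters only through a logarithm.

\begin{cor}\label{cor:dist}
Under Assumption~\ref{ass}, let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} reaches $\dist(z^t,\mathcal Z^*)\le\epsilon$ within $\tO(N\log\frac{3H}{\Delta\epsilon\delta})$ steps and $\tO(N^2\log\frac{3H}{\Delta\epsilon\delta})$ flops.
\end{cor}

Both upper bounds rest on the following error bound. It replaces the submatrix estimate of \cite{hinder} used in \cite{pdot} by a decomposition into paths, cycles and cuts.

\begin{lem}\label{lem:sharp}
Suppose Assumption~\ref{ass} holds and $R\ge\|z^\star\|_2$ for some $z^\star\in\mathcal Z^*$. Then every $z=(x,y)$ with $x\ge0$ satisfies
\[
\dist(z,\mathcal Z^*)\le\big(N+3\sqrt N\,R/\Delta\big)\KKT(z).
\]
\end{lem}
\begin{proof}
Let $K=\KKT(z)$. Since $c^\top x^\star=b^\top y^\star$, we have
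\[
\ip x{s^\star}+\ip{x^\star}s=c^\top x-b^\top y+\ip{y^\star}{b-Ax}\le2RK .
\]
Adding $\ip{x^\star}{[-s]^+}\le RK$ gives
\begin{equation}\label{eq:compl}
\ip x{s^\star}+\ip{x^\star}{[s]^+}\le3RK .
\end{equation}

\emph{Primal distance.} Let $\hat x$ be the optimal plan nearest to $x$. By flow decomposition, $x-\hat x$ is a positive combination of signed simple paths and cycles $\chi\in\{0,\pm1\}^E$ that agree with it in sign. The path weights sum to $\frac12\|Ax-b\|_1\le\frac12\sqrt NK$. The negative entries of each $\chi$ lie in the support of $\hat x$, where $s^\star$ vanishes. Hence $\ip{s^\star}\chi\ge0$.

If $\chi$ is a cycle, a small step from $\hat x$ along $\chi$ stays feasible and moves closer to $x$. It must therefore increase the cost, so $\ip{s^\star}\chi=\ip c\chi\ge\Delta$. Thus the cycle weights sum to at most $\ip x{s^\star}/\Delta$. Since $\|\chi\|_2\le\sqrt N$,
\begin{equation}\label{eq:pd}
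\|x-\hat x\|_2\le\tfrac12NK+\sqrt N\ip x{s^\star}/\Delta .
\end{equation}

\emph{Dual distance.} Let $\hat y=(\hat p,\hat q)$ be the dual optimum nearest to $y$, with slack $\hat s$. Put $\pi_i=p_i-\hat p_i$ on rows and $\pi_j=\hat q_j-q_j$ on columns, so that $s_{ij}=\hat s_{ij}-\pi_i+\pi_j$. The dual optimal set is invariant under shifts, so $\sum_v\pi_v=0$. Hence $\|y-\hat y\|_2\le\frac12\sqrt N(\max\pi-\min\pi)$.

For a level $l\in(\min\pi,\max\pi)$, let $V=\{v:\pi_v>l\}$. Then $\sum_{v\in V}\pi_v>0$. Slightly raising $\hat p$ and lowering $\hat q$ on $V$ thus moves $\hat y$ closer to $y$. This move must violate a constraint or lower the dual objective.

In the first case, some edge has $\hat s_{ij}=0$ and $l\in[\pi_j,\pi_i)$. This interval has length $[-s_{ij}]^+$. For a fixed row $i$ these intervals are nested, so the levels of this kind have measure at most $\sum_i\max_j[-s_{ij}]^+\le\sqrt NK$.

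In the second case, the total column mass in $V$ exceeds the total row mass in $V$ by at least $\Delta$. So $x^\star$ places mass at least $\Delta$ on edges with $\pi_i\le l<\pi_j$. On the support of $x^\star$ we have $s_{ij}=\pi_j-\pi_i$. Integrating over $l$, the levels of this kind have measure at most $\ip{x^\star}{[s]^+}/\Delta$. Consequently,
\[
\|y-\hat y\|_2\le\tfrac12NK+\tfrac12\sqrt N\ip{x^\star}{[s]^+}/\Delta .
\]
Add this to \eqref{eq:pd} and apply \eqref{eq:compl}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
For feasible $z$ we have $\KKT(z)=G(z)/R$. Letting $R\to\infty$ in Lemma~\ref{lem:sharp} gives $\dist(z,\mathcal Z^*)\le3\sqrt N\,G(z)/\Delta$. Now apply Corollary~\ref{cor:main} with accuracy $\epsilon\Delta/(3\sqrt NH)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
(i) An optimal plan has total mass one and entries at most $H$. Since $mH\ge1$, it satisfies $\|x^\star\|_2^2\le H\le NH^2$. At a dual optimum, every row and every column has a tight edge. After shifting so that $\max_jq_j=0$, this gives $p_i\in[0,H]$ and $q_j\in[-H,0]$. Hence $R\le4\sqrt{2N}H\le6\sqrt NH$.

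By Lemma~\ref{lem:sharp}, we may apply Lemma~\ref{lem:known} with $1/\alpha=19NH/\Delta$. Since $\|A\|_2=\sqrt N$ and $\KKT(0)=\|b\|_2\le\sqrt2$, both claims follow.

(ii) Split the rows into halves $I_1,I_2$ and the columns into halves $J_1,J_2$. Let the cost be zero on $I_1\times J_1$ and $I_2\times J_2$, and $H$ elsewhere. Let $g$ be uniform. Obtain $f$ from the uniform vector by moving mass $\Delta$ from one row of $I_2$ to one row of $I_1$.

Every plan ships at least $\Delta$ on $I_1\times J_2$. Some optimal plan spreads exactly this amount evenly over that block. So every dual optimum has $p_i+q_j=H$ on $I_1\times J_2$, and its norm is at least $H\sqrt{N/8}$.

Define $b^\circ$ from $b$ by adding $2\Delta/n$ to each column in $J_1$ and subtracting $2\Delta/n$ from each column in $J_2$. Then $\|b-b^\circ\|_2=\Delta\sqrt{8/N}$. The marginals $b^\circ$ admit a plan $x^\circ$ of cost zero, with $\|x^\circ\|_2\le1$. Thus $z^\circ=(x^\circ,0)$ is a fixed point of the map \eqref{eq:pdhg} with $b^\circ$ in place of $b$.

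That map is a proximal point step~\cite{hy}, so it is nonexpansive in the norm given by
\[
\|z\|_\eta^2=\|x\|_2^2+\|y\|_2^2+2\eta y^\top Ax\ge\tfrac12\|z\|_2^2 .
\]
The true map differs from it by the constant vector $(0,\eta(b-b^\circ))$, whose norm is at most $\sqrt2\Delta/N$. Averaging preserves any bound on the distance to $z^\circ$. By induction, every iterate or average produced in the first $k$ steps satisfies $\|z-z^\circ\|_\eta\le1+\sqrt2k\Delta/N$. Hence $\|y\|_2\le\sqrt2+2k\Delta/N$.

If $\dist(z,\mathcal Z^*)\le1$, then $N\ge200$ and $H\ge1$ give
\[
2k\Delta/N\ge H\sqrt{N/8}-1-\sqrt2\ge\tfrac12H\sqrt{N/8}.
\]
Therefore $k\ge N^{1.5}H/(12\Delta)$.
\end{proof}

\end{document}
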